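# Least favourable covariances for the likelihood ratio test with nonnegative parameters under a spectral bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting null law of the likelihood ratio statistic for $K$ nonnegative parameters is a chi-squared mixture whose weights depend on a covariance matrix $\Sigma$. To control an approximation for boundary nuisance parameters, Bertinelli Salucci (2026) bounded, up to an unspecified constant, how far the weights move when the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$. We solve the underlying extremal problem. Without nuisance parameters, for every $K\ge2$ and $\kappa>1$, one equicorrelation matrix makes the statistic stochastically largest, and its inverse makes it stochastically smallest. The proof rests on a principle valid for every pointed convex cone: between two covariances in the Loewner order, some least favourable covariance is a rank-one perturbation of the smaller one. With one nuisance parameter having nonnegative partial correlations with the others, we obtain the exact range of the error of the approximation, for convex test functions and for tail probabilities at thresholds $t\ge K-1$. With $m$ nuisance parameters we obtain the exact range of its error in the mean. Under the same sign condition we also show that a least favourable covariance needs at most $m+1$ factors, and that one factor does not suffice in general. All results concern the Gaussian limit experiment with every parameter on the boundary.

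## 1 Introduction

Chernoff (1954) reduced likelihood ratio testing at a boundary point to the projection of a Gaussian vector onto a cone. Kudô (1963) and Shapiro (1985, 1988) described the resulting chi-squared mixture, denoted $\bar\chi^2$, whose weights are now recognized as conic intrinsic volumes (Amelunxen and Lotz, 2017). Nuisance parameters on the boundary were treated in low dimension by Self and Liang (1987) and Kopylev and Sinha (2011).

Bertinelli Salucci (2026) considered any number of such parameters. That paper computes how the weights change when orthogonal parameters of interest (PoIs) are demoted to nuisance parameters, and proposes to apply the same change under correlation. Its Theorem 3.2 bounds the resulting error over the class
$$\mathcal U_\kappa=\{\Sigma:\ \kappa^{-1}\mathbb I_K\preceq\Sigma\preceq\kappa\,\mathbb I_K\},$$
with an unspecified constant depending on $K$ and $\kappa$. Equicorrelation serves there as a convenient example.

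How far can such a bound be improved? When $\Sigma$ is unrestricted, the sharp bounds on the $\bar\chi^2$ tail are classical (Perlman, 1969; Kodde and Palm, 1986). Under a spectral bound, Amelunxen, Lotz and Walvin (2017) estimate the moments of the statistic through powers of the condition number. We know of no earlier determination of the worst case over $\mathcal U_\kappa$ for $K\ge3$. We make three contributions.

First, we show that for the point null the worst case is equicorrelation, at all thresholds simultaneously (Theorem 3.5). The main step is that the gradient of a tail probability with respect to $\Sigma$ has at most one positive eigenvalue. We prove this by expressing the gradient through mixed volumes of a cone and its polar, each intersected with the unit ball. The idea of applying the Alexandrov–Fenchel inequality in this setting is due to Fu and Wang (2026), who used it to prove that the weights of a fixed cone are log-concave. Here it controls the motion of the weights as the cone is deformed.

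Second, for one nuisance parameter with nonnegative partial correlations, we give attained upper and lower bounds on the error of the orthogonal-difference approximation (Theorem 4.1). They apply to convex test functions and to tails at $t\ge K-1$. The lower bound needs no sign condition for convex test functions or for $t\ge K+2$.

Third, for $m$ nuisance parameters we find the exact worst-case error in the mean (Corollary 5.1). Under the sign condition we reduce the search for a least favourable covariance to models with $m+1$ factors, and we show by example that one factor may not be enough (Theorem 5.2).

## 2 Background and notation

Throughout, $K\ge2$ and $\kappa>1$. In the limit experiment we observe $Z\sim N_K(0,\Sigma)$, and $G=\Sigma^{-1}$ is the Fisher information. Choose $A$ with $A^\top A=G$, so that $\tilde Z=AZ$ is standard normal. For a closed convex cone $C$, put $\tilde C=AC$ and
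$$\lambda_C=\max_{h\in C}q(h)=\|P_{\tilde C}\tilde Z\|^2,\qquad q(h)=2h^\top GZ-h^\top Gh .$$

We use the following standard facts (McCoy and Tropp, 2014; Amelunxen and Lotz, 2017). The law of $\lambda_C$ is $\sum_jw_j\chi^2_j$, where the weights depend continuously on $\tilde C$ and are reversed by polarity. If $C$ is not a subspace, the even and the odd weights each sum to $1/2$.

For polyhedral $C$, write $x=P_{\tilde C}\tilde Z$ and $y=\tilde Z-x$, and let $J$ be the dimension of the face containing $x$ in its relative interior. Then $w_j=\Pr(J=j)$. Given $J=j$, the lengths $\|x\|\sim\chi_j$ and $\|y\|\sim\chi_{K-j}$ are independent of each other and of the directions of $x$ and $y$.

It is convenient to work with the half-tails $H_k=w_k+w_{k+2}+\cdots$. If $C$ is not a subspace, then for any numbers $\phi_j$,
$$\sum_{j=0}^Kw_j\phi_j=\tfrac12(\phi_0+\phi_1)+\sum_{k=2}^KH_k(\phi_k-\phi_{k-2}).\tag{1}$$
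In particular, if $g_k$ is the $\chi^2_k$ density and $t>0$,
$$\Pr(\lambda_C>t)=\tfrac12\Pr(\chi_1^2>t)+2\sum_{k=2}^Kg_k(t)H_k .\tag{2}$$

Now let the last $m<K$ coordinates, indexed by $\mathcal N$, be nuisance parameters, and let $\mathcal P$ index the PoIs. The likelihood ratio statistic is
$$\lambda^{(m)}=\lambda_{\mathbb R^K_+}-\lambda_{C_0},\qquad C_0=\{h\ge0:\ h_{\mathcal P}=0\}.$$
We write $\dot w_j(\Sigma)$ for the weights of $\lambda^{(0)}$. The orthogonal-difference approximation to the law of $\lambda^{(m)}$ has the weights $\dot w_j+\Delta_j^{(m)\perp}$, where
$$\Delta_j^{(m)\perp}=2^{-(K-m)}\binom{K-m}{j}-2^{-K}\binom Kj .$$

Some results use the following condition, which says that every partial correlation involving a nuisance parameter is nonnegative:
$$G_{il}\le0\quad\text{for all } i\in\mathcal N,\ l\ne i.\tag{M}$$

**Lemma 2.1.** *Under (M), $\lambda^{(m)}=\lambda_{\mathcal D}$, where $\mathcal D=\{h\ge0:(Gh)_{\mathcal N}\le0\}$. In particular, $\lambda^{(m)}$ has a $\bar\chi^2$ law, with weights that we denote by $\bar w_j$.*

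This is an instance of the known reduction for non-oblique pairs of cones (Warrack and Robertson, 1984; Wei, Wainwright and Guntuboyina, 2019). All lemmas are proved in the Appendix.

## 3 Least favourable covariances for the point null

### 3.1 General cones

In the next two lemmas, $C$ is polyhedral and pointed, with nonempty interior. For $1\le j\le K-1$ define
$$M_j=\mathbb E\big[yx^\top\mathbf 1\{J=j\}\big].$$

**Lemma 3.1.** *The matrix $M_j$ is symmetric. The half-tail $H_{j+1}$ is continuously differentiable in $\Sigma$, with gradient $\Gamma_j=-\tfrac12A^\top M_jA$.*

Call $(c_1,\dots,c_{K-1})$ *admissible* if it is nonnegative, not identically zero, log-concave, and has no zero between two positive terms.

**Lemma 3.2.** *If $(c_j)$ is admissible, then $\sum_jc_j\Gamma_j$ has at most one positive eigenvalue.*

**Theorem 3.3 (Rank-one principle).** *Let $C\ne\{0\}$ be a pointed closed convex cone, and let $0\prec\underline\Sigma\preceq\overline\Sigma$. Let $\Psi(\Sigma)$ be a half-tail $H_k$ with $2\le k\le K$, or a tail probability $\Pr(\lambda_C>t)$ with $t>0$. Over $\underline\Sigma\preceq\Sigma\preceq\overline\Sigma$, the maximum of $\Psi$ is attained at a matrix of the form $\underline\Sigma+vv^\top$, and the minimum at a matrix of the form $\overline\Sigma-uu^\top$.*

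*Proof.* Up to an additive constant, $\Psi=\sum_jc_jH_{j+1}$ with $(c_j)$ admissible. For a tail probability this follows from (2), because $k\mapsto g_k(t)$ is log-concave.

Suppose first that $C$ is polyhedral with nonempty interior. Put $Y=(\overline\Sigma-\underline\Sigma)^{1/2}$ and parametrize the interval as $\Sigma=\underline\Sigma+YXY$, with $0\preceq X\preceq\mathbb I_K$. At a local maximum $X$ of a $C^1$ function on this convex set, $X$ also maximizes $X'\mapsto\operatorname{tr}(BX')$, where $B$ is the gradient at $X$. Hence, for every eigenvector $e$ of $B$,
$$Xe=e\ \text{ if its eigenvalue is positive},\qquad Xe=0\ \text{ if it is negative}.\tag{3}$$

Let $X_\eta$ maximize $\Psi-\eta\operatorname{tr}X$, with $\eta>0$. The gradient is $Y(\sum_jc_j\Gamma_j)Y-\eta\mathbb I_K$, which has at least $K-1$ negative eigenvalues by Lemma 3.2. By (3), $X_\eta$ has rank at most one. Any limit point as $\eta\to0$ maximizes $\Psi$ and has rank at most one. The same argument applied to $-\Psi+\eta\operatorname{tr}X$ gives a minimizer for which $\mathbb I_K-X$ has rank at most one.

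A general pointed cone is a limit of pointed polyhedral cones with nonempty interior. The conclusion passes to the limit by compactness and continuity of the weights. ∎

### 3.2 The orthant

Now let $C=\mathbb R_+^K$, and define
$$\Sigma_K^+=\kappa^{-1}\Big(\mathbb I_K+\frac{\kappa^2-1}{K}\mathbf 1\mathbf 1^\top\Big),\qquad \Sigma_K^-=(\Sigma_K^+)^{-1}.$$
Both belong to $\mathcal U_\kappa$. They are equicorrelated, with correlations
$$\rho^+=\frac{\kappa^2-1}{\kappa^2-1+K},\qquad \rho^-=-\frac{\kappa^2-1}{(K-1)\kappa^2+1}.$$

Let $\hat h$ maximize $q$ over the orthant, and let $\nu=G(\hat h-Z)$ be the Lagrange multipliers. Then $\hat h\ge0$, $\nu\ge0$ and $\hat h_i\nu_i=0$ for every $i$. Since $x=A\hat h$ and $A^\top y=-\nu$, Lemma 3.1 gives
$$2\Gamma_j\Sigma=T_j:=\mathbb E\big[\nu\hat h^\top\mathbf 1\{J=j\}\big].\tag{4}$$
The diagonal of $T_j$ is zero. Its other entries are positive, because $\hat h$ has every possible support with positive probability.

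**Lemma 3.4.** *Let $\Sigma=\mathbb I_K+vv^\top$ with all $v_i>0$, and let $1\le j\le K-1$. If $v_i>v_l$, then $(T_jv)_i<(T_jv)_l$.*

**Theorem 3.5 (Equicorrelation is extremal).** *For every $\Sigma\in\mathcal U_\kappa$ and $2\le k\le K$, the half-tails of the orthant satisfy*
$$H_k(\Sigma_K^-)\le H_k(\Sigma)\le H_k(\Sigma_K^+).$$
*Consequently, for every $t>0$,*
$$\Pr\nolimits_{\Sigma_K^-}(\lambda^{(0)}>t)\le\Pr\nolimits_{\Sigma}(\lambda^{(0)}>t)\le\Pr\nolimits_{\Sigma_K^+}(\lambda^{(0)}>t).$$
*In each inequality, equality holds only when $\Sigma$ is the matrix on the other side.*

*Proof.* The weights do not change when $\Sigma$ is multiplied by a positive scalar. We may therefore work on the interval $\mathbb I_K\preceq\Sigma\preceq\kappa^2\mathbb I_K$, with $X=(\Sigma-\mathbb I_K)/(\kappa^2-1)$. Put $j=k-1$ and $\Sigma^*=\kappa\Sigma_K^+$.

*Rank-one maximizers.* Let $\Sigma=\mathbb I_K+vv^\top$ maximize $H_k$. Such a maximizer exists by Theorem 3.3. By (4), $T_j$ is similar to $2\Sigma^{1/2}\Gamma_j\Sigma^{1/2}$, so it has a real spectrum with the same signs as that of $\Gamma_j$. Its Perron root is positive. By Lemma 3.2, each of $T_j$ and $\Gamma_j$ therefore has exactly one positive eigenvalue.

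Let $\gamma$ be the positive eigenvalue of $\Gamma_j$. By (3), its eigenvector is fixed by $X$. Thus $v$ is such an eigenvector, $\|v\|^2=\kappa^2-1$, and
$$T_jv=2\gamma\kappa^2v.$$
So $v$ is the Perron vector of the irreducible matrix $T_j$, and we may take all its entries to be positive. If $v_i>v_l$, the last display gives $(T_jv)_i>(T_jv)_l$, contradicting Lemma 3.4. Hence $v$ is constant and $\Sigma=\Sigma^*$.

*Uniqueness.* At $\Sigma^*$, symmetry makes $T_j$ a positive multiple of $\mathbf 1\mathbf 1^\top-\mathbb I_K$. Hence $\Gamma_j$ has $K-1$ negative eigenvalues throughout a neighbourhood of $\Sigma^*$. By (3), any maximizer in that neighbourhood has $\operatorname{rank}X\le1$, and so equals $\Sigma^*$.

Choose an open ball $O$ around $\Sigma^*$ whose closure contains no other maximizer. Suppose that another maximizer exists, and maximize $H_k-\eta\operatorname{tr}X$ over the interval with $O$ removed. Along a sequence $\eta\to0$, the solutions converge to a maximizer of $H_k$ outside the closure of $O$. They are thus eventually local maximizers in the whole interval, and have $\operatorname{rank}X\le1$ as in Theorem 3.3. Their limit is a rank-one maximizer different from $\Sigma^*$, a contradiction.

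*Lower bound.* Polarity gives $\dot w_j(\Sigma)=\dot w_{K-j}(\Sigma^{-1})$, and hence
$$H_k(\Sigma)=\tfrac12-H_{K-k+2}(\Sigma^{-1}).\tag{5}$$
Since $\mathcal U_\kappa$ is closed under inversion, the lower bound follows from the upper bound. The statements about tails follow from (2). ∎

**Remark 3.6.**

*(i) Sharpness.* The matrix $\Sigma_K^+$ has positive entries, so the upper bound remains attained if only positive correlations are allowed.

*(ii) Special cases.* For $K=2$ the theorem reduces to Wielandt's inequality $|\rho|\le(\kappa^2-1)/(\kappa^2+1)$. As $\kappa\to\infty$, the extremal laws tend to the classical envelopes $\frac12\chi_0^2+\frac12\chi_1^2$ and $\frac12\chi^2_{K-1}+\frac12\chi^2_K$.

*(iii) Anisotropy index.* For $0<\delta<1$, the set $\{\Sigma:\|G-\mathbb I_K\|_{\rm op}\le\delta\}$ is a scalar multiple of $\mathcal U_\kappa$ with $\kappa^2=(1+\delta)/(1-\delta)$. The theorem is therefore exact for this class as well.

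Let $d_K(\kappa)=\sum_jj\,\dot w_j(\Sigma_K^+)$, with $d_1(\kappa)=1/2$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Corollary 3.7.** *Over $\mathcal U_\kappa$, the mean of $\lambda^{(0)}$ has range $[K-d_K(\kappa),\,d_K(\kappa)]$. As $K\to\infty$, $d_K(\kappa)/K\to\Phi(c_\kappa)$, where $c_\kappa>0$ is the unique root of*
$$c=(\kappa^2-1)\{\varphi(c)-c\,\Phi(-c)\}.$$

*Proof.* The range follows from (1), Theorem 3.5 and polarity. For the limit, put $n=\kappa^2-1$ and take $Z_i=\xi_i+\sqrt{n/K}\,\xi_0$, with independent standard normal $\xi_i$. The identity $Z=\hat h-\Sigma\nu$ gives $\hat h_i-\nu_i=Z_i+c^{(K)}$, where $c^{(K)}=(n/K)\sum_i\nu_i$. Thus $c^{(K)}$ is the zero of the increasing function
$$c\mapsto c-\frac nK\sum_i(Z_i+c)_-.$$
This function converges almost surely to $c-n\{\varphi(c)-c\Phi(-c)\}$, so $c^{(K)}\to c_\kappa$. By the Glivenko–Cantelli theorem, $J/K\to\Phi(c_\kappa)$, and bounded convergence completes the proof. ∎

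## 4 Demoting one parameter to nuisance

Let $m=1$. For a test function $f$, put $\phi_j=\mathbb Ef(\chi_j^2)$ and define the error of the orthogonal-difference approximation by
$$\mathcal E_f(\Sigma)=\mathbb Ef(\lambda^{(1)})-\sum_{j=0}^K\big(\dot w_j+\Delta_j^{(1)\perp}\big)\phi_j .$$
This definition does not require $\lambda^{(1)}$ to have a $\bar\chi^2$ law. When it has one, $\mathcal E_f=\sum_j\varepsilon_j\phi_j$, where $\varepsilon_j=\bar w_j-\dot w_j-\Delta_j^{(1)\perp}$ is the remainder in Theorem 3.2 of Bertinelli Salucci (2026). Below, convex test functions are assumed continuous and of polynomial growth.

**Theorem 4.1 (Exact range of the remainder).** *Let $K\ge3$, and put $\Sigma_\circ^\pm=\operatorname{diag}(\Sigma_{K-1}^\pm,1)$. These two matrices belong to $\mathcal U_\kappa$ and satisfy (M).*

*(a) Let $f$ be convex, or let $f=\mathbf 1_{(t,\infty)}$ with $t\ge K-1$. For every $\Sigma\in\mathcal U_\kappa$ satisfying (M),*
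$$\mathcal E_f(\Sigma_\circ^+)\le\mathcal E_f(\Sigma)\le\mathcal E_f(\Sigma_\circ^-).$$

*(b) If $f$ is convex, or $f=\mathbf 1_{(t,\infty)}$ with $t\ge K+2$, the left inequality holds for every $\Sigma\in\mathcal U_\kappa$.*

*(c) In both cases, $\mathcal E_f(\Sigma^+_\circ)$ remains the infimum when $\Sigma$ is also required to have strictly positive entries.*

*Proof.* Let $a_1,\dots,a_K$ be the columns of $A$, and put $a=a_K/\|a_K\|$ and $s=a^\top\tilde Z$. Then $\lambda^{(0)}=\lambda^{(1)}+s_+^2$.

Let $C'$ be the projection of $\tilde C$ onto $a^\perp$, and put $\lambda'=\|P_{C'}\tilde Z\|^2$. The projected generators have Gram matrix $(\Sigma_{\mathcal{PP}})^{-1}$. Hence $\lambda'$ is independent of $s$ and has weights $\dot w_j(\Sigma_{\mathcal{PP}})$.

Since $\tilde C\subseteq C'\oplus\mathbb Ra$, we have $\lambda^{(1)}\le\lambda'$ on $\{s>0\}$. Under (M), each projected generator $a_i-(a^\top a_i)a$ belongs to $\tilde C$. Then $C'\oplus\mathbb R_+a\subseteq\tilde C$, and so $\lambda^{(1)}=\lambda'$ on $\{s>0\}$.

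Put $\psi_j=\phi_{j+1}-\phi_j$. We claim that
$$\begin{aligned}\mathbb Ef(\lambda^{(0)})-\mathbb Ef(\lambda^{(1)})&=\mathbb E\big[f(\lambda^{(1)}+s^2)-f(\lambda^{(1)});\,s>0\big]\\&\le\mathbb E\big[f(\lambda'+s^2)-f(\lambda');\,s>0\big]=\tfrac12\sum_{j=0}^{K-1}\dot w_j(\Sigma_{\mathcal{PP}})\psi_j\end{aligned}\tag{6}$$
in case (b), and that equality holds for every $f$ under (M). The equality is immediate, and so is the inequality for convex $f$.

For $f=\mathbf 1_{(t,\infty)}$, condition on the direction of $\tilde Z$. This replaces $f$ by $\bar f(\ell)=\Pr(\ell\chi_K^2>t)$, and the statistics by their values on the unit sphere, where $0\le\lambda^{(1)}\le\lambda'\le1-s^2$ when $s>0$. The derivative of $\bar f$ is proportional to $\ell^{-K/2-1}e^{-t/(2\ell)}$, so $\bar f$ is convex on $[0,1]$ when $t\ge K+2$. This proves (6).

At $\Sigma=\mathbb I_K$, both sides of (6) equal $-\sum_j\Delta_j^{(1)\perp}\phi_j$. Subtracting this case and using (1), we obtain
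$$\mathcal E_f(\Sigma)\ge-\frac12\sum_{k=2}^{K-1}\big\{H_k(\Sigma_{\mathcal{PP}})-H_k(\mathbb I_{K-1})\big\}(\psi_k-\psi_{k-2}),\tag{7}$$
again with equality under (M).

The coefficients $\psi_k-\psi_{k-2}$ are nonnegative. For convex $f$ this holds because $\psi_j$ is nondecreasing in $j$. For a tail indicator the coefficient is $2g_{k+1}(t)-2g_k(t)$, and
$$g_{k+1}(t)/g_k(t)=\sqrt t/\mathbb E\chi_k\ge\sqrt{t/k}\ge1 .$$
The eigenvalues of $\Sigma_{\mathcal{PP}}$ lie in $[\kappa^{-1},\kappa]$. Applying Theorem 3.5 in dimension $K-1$ to (7) proves (a) and (b).

For (c), take $G=(1-\eta)(\Sigma_\circ^+)^{-1}+\eta(\Sigma_K^+)^{-1}$ with $0<\eta<1$. This matrix is positive definite with strictly negative off-diagonal entries. Its inverse therefore has strictly positive entries, satisfies (M), and lies in $\mathcal U_\kappa$. Let $\eta\to0$ in (7). ∎

**Remark 4.2.** Under (M), equality in (7) shows that the error depends only on the covariance of the PoIs. The correlations with the nuisance parameter play no role, and the worst case already occurs when they vanish. The theorem concerns the stated combinations of the $\varepsilon_j$. We do not claim that the same matrices are extremal for each $\varepsilon_j$ separately.

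## 5 Generic number of nuisance parameters

### 5.1 Error in the mean

**Corollary 5.1.** *For $1\le m<K$ and every $\Sigma\in\mathcal U_\kappa$,*
$$\Big|\,\mathbb E\lambda^{(m)}-\sum_jj\big(\dot w_j+\Delta_j^{(m)\perp}\big)\Big|\le d_m(\kappa)-\frac m2 .$$
*Equality holds, with opposite signs, at $\operatorname{diag}(\mathbb I_{K-m},\Sigma_m^\pm)$.*

*Proof.* Since $\sum_jj\Delta_j^{(m)\perp}=-m/2$, the expression inside the absolute value equals $m/2-\mathbb E\lambda_{C_0}$. The variable $\lambda_{C_0}$ is the point-null statistic in dimension $m$ for the covariance $(G_{\mathcal{NN}})^{-1}$, whose eigenvalues lie in $[\kappa^{-1},\kappa]$. For $m=1$ its mean is $1/2$. For $m\ge2$, apply Corollary 3.7. ∎

The worst-case error in the mean thus does not depend on the number of PoIs. It is zero for $m=1$, positive for $m\ge2$, and asymptotic to $\{\Phi(c_\kappa)-\frac12\}m$. This quantifies the deterioration for $m>1$ reported by Bertinelli Salucci (2026).

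### 5.2 Least favourable covariances

Let $\mathcal M_\kappa$ be the compact set of matrices in $\mathcal U_\kappa$ that satisfy (M). The weights $\bar w_j$ are continuous on this set, because the Laplace transform of $\lambda^{(m)}$ is continuous in $\Sigma$ and determines them linearly.

**Theorem 5.2.** *(a) For every $t>0$, the maximum of $\Pr(\lambda^{(m)}>t)$ over $\mathcal M_\kappa$ is attained at a matrix $\kappa^{-1}\mathbb I_K+LL^\top$, where $L$ has at most $m+1$ columns.*

*(b) Let $K=3$ and $m=2$. For every $\kappa>1$ and all sufficiently large $t$, no maximizer has the form $\sigma^2\mathbb I_3+vv^\top$.*

*Proof.* (a) Let $\Sigma^*$ be a maximizer, with inverse $G^*$, and put $Q=\kappa\mathbb I_K-G^*\succeq0$. Let $S\succeq0$ be the generalized Schur complement $Q_{\mathcal{PP}}-Q_{\mathcal{PN}}Q_{\mathcal{NN}}^\dagger Q_{\mathcal{NP}}$, padded with zero rows and columns on $\mathcal N$. Then $Q-S\succeq0$ has rank at most $m$. Hence $\underline\Sigma=(G^*+S)^{-1}$ exceeds $\kappa^{-1}\mathbb I_K$ by a positive semidefinite matrix of rank at most $m$.

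If $\underline\Sigma\preceq\Sigma\preceq\Sigma^*$, then $0\preceq G-G^*\preceq S$, so $G$ and $G^*$ have the same rows on $\mathcal N$. This interval therefore lies in $\mathcal M_\kappa$, and the pointed cone $\mathcal D$ of Lemma 2.1 is constant on it. Theorem 3.3 gives a maximizer $\underline\Sigma+vv^\top$.

(b) As $t\to\infty$, the ratio $\Pr(\lambda^{(2)}>t)/\Pr(\chi_3^2>t)$ tends to $\bar w_3$, uniformly on $\mathcal M_\kappa$. The one-factor matrices form a compact subset of $\mathcal M_\kappa$, so it suffices to show that none of them maximizes $\bar w_3$.

Rescale the coordinates so that $G$ has unit diagonal, and put $b=-G_{12}$, $c=-G_{13}$ and $r=-G_{23}$. These numbers are nonnegative. When $b,c>0$, the cone $\mathcal D$ has four facets, given in cyclic order by the linear forms $h_2$, $h_3$, $-(Gh)_2$ and $-(Gh)_3$. Evaluated at $Z$, consecutive forms have correlations $\rho_{23},0,-r,0$, where $\rho_{23}$ is the correlation of $Z_2$ and $Z_3$. Each dihedral angle of $A\mathcal D$ equals $\pi/2$ plus the arcsine of the corresponding correlation. Girard's formula gives
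$$4\pi\bar w_3=\arcsin\rho_{23}-\arcsin r,$$
and this extends to $bc=0$ by continuity.

Let $R^2=(b^2+c^2+2bcr)/(1-r^2)$ be the squared multiple correlation of $Z_1$ with $(Z_2,Z_3)$. Then $bc\le(1-r)R^2/2$, with equality if $b=c$. Write $r=\tanh\zeta$ and $1-R^2=e^{-2\ell}$. Inverting $G$ gives
$$\tan(\arcsin\rho_{23})=\frac{r+bc}{\sqrt{(1-r^2)(1-R^2)}}\le\frac{r+(1-r)R^2/2}{\sqrt{(1-r^2)(1-R^2)}}=\sinh(\zeta+\ell).$$
Also $e^{2\ell}=G_{11}\Sigma_{11}$, so Kantorovich's inequality gives $\ell\le\ell_\kappa:=\log\{(\kappa+\kappa^{-1})/2\}$. The function $\vartheta(z)=\arctan\sinh z$ is increasing and strictly concave on $[0,\infty)$, and vanishes at $0$. Therefore
$$4\pi\bar w_3\le\vartheta(\zeta+\ell_\kappa)-\vartheta(\zeta)\le\vartheta(\ell_\kappa),$$
and the last inequality is strict if $r>0$.

The value $\vartheta(\ell_\kappa)$ is attained at
$$G=\frac{\kappa+\kappa^{-1}}2\begin{pmatrix}1&-b&-b\\-b&1&0\\-b&0&1\end{pmatrix},\qquad \sqrt2\,b=\frac{\kappa^2-1}{\kappa^2+1}.$$
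Its eigenvalues are $\kappa^{-1}$, $(\kappa+\kappa^{-1})/2$ and $\kappa$, so its inverse is in $\mathcal M_\kappa$.

For a one-factor matrix, $b,c,r$ are positive multiples of $v_1v_2$, $v_1v_3$, $v_2v_3$. Either $r>0$, or $r=bc=0$ and $\bar w_3=0$. In neither case is the maximum attained. ∎

For general $m\ge1$ we have not identified the maximizer in (a).

## 6 Numerical illustration

Take $K=3$ and $\kappa=2$, so that $\rho^+=1/2$ and $\rho^-=-1/3$. The trivariate orthant formula and (5) give the exact ranges
$$0.044\le H_3\le0.25,\qquad 0.25\le H_2\le0.456,$$
rounded to three decimals. At the orthogonal 5% critical value $t=5.435$, the null rejection probability ranges from $0.032$ to $0.071$ over $\mathcal U_2$. The classical bounds for unrestricted $\Sigma$ are $0.010$ and $0.104$.

With one nuisance parameter satisfying (M), equality in (7) gives
$$(\varepsilon_0,\dots,\varepsilon_3)=\frac{\arcsin\rho_{12}}{4\pi}\,(-1,1,1,-1),$$
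where $\rho_{12}$ is the correlation of the two PoIs. The largest possible value of $|\varepsilon_j|$ is $\arcsin(3/5)/(4\pi)\approx0.051$.

For large $K$, Corollary 3.7 gives $c_2\approx0.549$, so the largest mean of $\lambda^{(0)}$ is about $0.71K$. The general bound in Corollary 1.2 of Amelunxen, Lotz and Walvin (2017) gives $0.875K$.

## Appendix: Proofs of the lemmas

### Lemma 2.1

Let $\hat h$ and $\hat h^0$ maximize $q$ over $\mathbb R_+^K$ and $C_0$, and put $\nu=G(\hat h-Z)$ and $\nu^0=G(\hat h^0-Z)$. The optimality conditions give $\nu\ge0$, $\nu^0_{\mathcal N}\ge0$ and $\hat h_i\nu_i=\hat h_i^0\nu_i^0=0$. For any $d$,
$$q(\hat h^0+d)-q(\hat h^0)=q(d)-2(Gd)^\top\hat h^0 .$$
If $d\in\mathcal D$, then $\hat h^0+d\ge0$ and $(Gd)^\top\hat h^0\le0$. Thus $\lambda^{(m)}\ge\lambda_{\mathcal D}$.

Conversely, take $d=\hat h-\hat h^0$, so that $Gd=\nu-\nu^0$, and write $d=d_+-d_-$. On the support of $d_-$ we have $i\in\mathcal N$ and $\nu_i^0=0$. By (M),
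$$0\le d_-^\top Gd=d_-^\top Gd_+-d_-^\top Gd_-\le-d_-^\top Gd_-,$$
and therefore $d\ge0$.

Let $i\in\mathcal N$. If $\hat h_i>0$, then $(Gd)_i=-\nu_i^0\le0$. If $\hat h_i=0$, then $d_i=0$, and $(Gd)_i\le0$ by (M). Hence $d\in\mathcal D$. Finally, $\hat h_i^0>0$ implies $\nu_i=\nu_i^0=0$, so $(Gd)^\top\hat h^0=0$. Thus $\lambda^{(m)}=q(d)\le\lambda_{\mathcal D}$. ∎

### Lemma 3.1

Keep $\tilde Z$ fixed and write $\lambda_C=\max_{h\in C}\{2\tilde Z^\top Ah-\|Ah\|^2\}$. The maximizer is unique and continuous in the invertible matrix $A$. By the envelope theorem, $\lambda_C$ is $C^1$ in $A$, and its derivative in the direction $EA$ is $2y^\top Ex$. This is bounded in absolute value by $2\|E\|\|\tilde Z\|^2$.

For $0<z<1$, put $\tau=z^{-2}-1$. Then $\mathbb Ee^{-\tau\lambda_C/2}=\sum_jw_jz^j$ is $C^1$ in $A$. Taking $K+1$ values of $z$ shows that each weight is $C^1$.

Since $\mathbb E[\chi_je^{-\tau\chi_j^2/2}]=z^{j+1}\mathbb E\chi_j$, the derivative of the Laplace transform is
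$$-\tau\,\mathbb E\big[e^{-\tau\|x\|^2/2}y^\top Ex\big]=\sum_{j=1}^{K-1}(z^{j+1}-z^{j-1})\operatorname{tr}(E^\top M_j).$$
Comparison with (1), for $\phi_j=z^j$, shows that the derivative of $H_{j+1}$ is $\operatorname{tr}(E^\top M_j)$. It vanishes for skew-symmetric $E$ by rotation invariance, so $M_j$ is symmetric. The induced change $\dot\Sigma$ in $\Sigma$ satisfies $E+E^\top=-A\dot\Sigma A^\top$, which gives the formula for $\Gamma_j$. ∎

### Lemma 3.2

We identify convex bodies with their support functions, and extend the mixed volume $\mathrm V$ multilinearly to differences of support functions (Schneider, 2014, Chapter 5). Let $B_1$ and $B_2$ be the intersections of $\tilde C$ and of its polar $\tilde C^\circ$ with the unit ball. Write $x(z)=P_{\tilde C}z$ and $y(z)=z-x(z)$. The support functions of $B_1$ and $B_2$ are $\|x(z)\|$ and $\|y(z)\|$. Put
$$\mathrm V_j(\alpha,\beta)=\mathrm V\big(\alpha,\beta,B_1[j-1],B_2[K-j-1]\big),$$
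where the brackets give the number of repetitions.

For $u\in\mathbb R^K$, let $\alpha_u(z)=u^\top x(z)$ and $\beta_u(z)=u^\top y(z)$. These functions are continuous, positively homogeneous and piecewise linear, so they are differences of support functions. We shall prove that
$$u^\top M_ju=-\frac{b_K}{\Gamma(j/2)\,\Gamma((K-j)/2)}\,\mathrm V_j(\alpha_u,\alpha_u),\tag{8}$$
where $\Gamma(\cdot)$ is the gamma function and $b_K>0$ depends only on $K$.

*Step 1: integration by parts.* Let $\alpha,\beta,h_1,\dots,h_{K-2}$ be smooth on the unit sphere and extended homogeneously with degree one. Denote by $\nabla$ the spherical gradient, by $\mathsf H_i$ the Euclidean Hessian of $h_i$ restricted to $z^\perp$, and by $\mathrm D$ the mixed discriminant on $z^\perp$. Then
$$\mathrm V(\alpha,\beta,h_1,\dots,h_{K-2})=\frac1K\int_{S^{K-1}}\mathrm D\big(\alpha\beta\,\mathbb I-\nabla\alpha\odot\nabla\beta,\ \mathsf H_1,\dots,\mathsf H_{K-2}\big),\tag{9}$$
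where $a\odot b=(ab^\top+ba^\top)/2$.

This formula is standard (see Shenfeld and van Handel, 2019). Indeed, the left side is $K^{-1}\int\alpha\mathcal L\beta$, where $\mathcal L\beta=\mathrm D(\nabla^2\beta+\beta\mathbb I,\mathsf H_1,\dots)$. The operator $\mathcal L$ is symmetric because mixed volumes are. Expanding the identity $\int\mathcal L(\alpha\beta)=\int\alpha\beta\,\mathcal L1$ by the product rule gives (9).

*Step 2: application to $B_1$ and $B_2$.* On $\Omega=S^{K-1}\setminus(\tilde C\cup\tilde C^\circ)$, the support functions of $B_1$ and $B_2$ have locally Lipschitz gradients $\xi=x/\|x\|$ and $\omega=y/\|y\|$.

Let $\alpha$ and $\beta$ be continuous, homogeneous and piecewise linear. Suppose that, on the sphere, $\alpha$ vanishes near $\tilde C^\circ$ and $\beta$ vanishes near $\tilde C$. Smooth $\alpha$, $\beta$ and the two support functions by averaging over rotations close to the identity. This linear operation preserves support functions, so the mixed volumes converge. The integrands in (9) are supported in a fixed compact subset of $\Omega$. There they are uniformly bounded, and converge almost everywhere along a subsequence. Hence (9) holds for $\mathrm V_j(\alpha,\beta)$, with the integral taken over $\Omega$.

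Consider the interior of the region of points that project onto the relative interior of a face $F$ of dimension $d$. Let $\Pi$ be the orthogonal projector onto the span of $F$. On this region the two Hessians are
$$\frac{\Pi-\xi\xi^\top}{\|x\|}\qquad\text{and}\qquad\frac{\mathbb I-\Pi-\omega\omega^\top}{\|y\|}.$$
Their ranges are orthogonal, with dimensions $d-1$ and $K-d-1$. Write $z=\xi\cos\theta+\omega\sin\theta$. The remaining direction in $z^\perp$ is $\partial z/\partial\theta$. The mixed discriminant therefore vanishes unless $d=j$, in which case it equals
$$\frac{(j-1)!\,(K-j-1)!}{(K-1)!}\cdot\frac{\alpha\beta-\partial_\theta\alpha\,\partial_\theta\beta}{\cos^{j-1}\theta\,\sin^{K-j-1}\theta}.$$
The spherical surface element is $\cos^{j-1}\theta\sin^{K-j-1}\theta\,d\theta\,d\xi\,d\omega$. Here $\xi$ ranges over the unit vectors of $F$, and $\omega$ over those of its normal cone. Thus
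$$\mathrm V_j(\alpha,\beta)=\frac{(j-1)!\,(K-j-1)!}{K!}\sum_{\dim F=j}\iint\int_0^{\pi/2}\big(\alpha\beta-\partial_\theta\alpha\,\partial_\theta\beta\big)\,d\theta\,d\xi\,d\omega.\tag{10}$$

*Step 3: proof of (8).* The function $\alpha_u$ vanishes on $\tilde C^\circ$, and $\beta_u$ vanishes on $\tilde C$. Hence (10) applies to the truncations
$$\operatorname{sgn}(\alpha_u)\big(|\alpha_u|-\eta\|z\|_1\big)_+\qquad\text{and}\qquad\operatorname{sgn}(\beta_u)\big(|\beta_u|-\eta'\|z\|_1\big)_+ .$$
Let $\eta\to0$, and then $\eta'\to0$. With its other arguments fixed, a mixed volume is the integral of one argument against a finite signed measure, so the left side of (10) converges. The right side converges by dominated convergence, since the truncations are uniformly Lipschitz and their gradients converge almost everywhere. So (10) holds for $\alpha_u$ and $\beta_u$.

We have $\alpha_u=(u^\top\xi)\cos\theta$ and $\beta_u=(u^\top\omega)\sin\theta$. The inner integral is therefore $(u^\top\xi)(u^\top\omega)$, and
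$$\mathrm V_j(\alpha_u,\beta_u)=\frac{(j-1)!\,(K-j-1)!}{K!}\,\Theta_j,\qquad\Theta_j=\sum_{\dim F=j}\iint(u^\top\xi)(u^\top\omega)\,d\xi\,d\omega .$$
On the other hand, polar coordinates in each face and in its normal cone give
$$u^\top M_ju=\frac{1}{2\pi^{K/2}}\,\Gamma\Big(\frac{j+1}2\Big)\Gamma\Big(\frac{K-j+1}2\Big)\,\Theta_j .$$
The sum $\alpha_u+\beta_u$ is linear, so it is the support function of a point. Hence $\mathrm V_j(\alpha_u,\beta_u)=-\mathrm V_j(\alpha_u,\alpha_u)$. The duplication formula $\Gamma(j/2)\Gamma((j+1)/2)=2^{1-j}\sqrt\pi\,(j-1)!$ now yields (8).

*Step 4: the signature.* Put $c_j'=c_j/\{\Gamma(j/2)\Gamma((K-j)/2)\}$ and $\mathcal Q=\sum_jc_j'\mathrm V_j$. The sequence $(c'_j)$ is admissible, because the gamma function is log-convex. For all convex bodies $L_1,L_2$,
$$\mathcal Q(L_1,L_2)^2\ge\mathcal Q(L_1,L_1)\,\mathcal Q(L_2,L_2).\tag{11}$$
When only one $c_j$ is nonzero, which is all that Theorem 3.5 requires, this is the Alexandrov–Fenchel inequality (Schneider, 2014, Theorem 7.3.1). In general it is Theorem 1.6 of Ross, Süss and Wannerer (2023), applied to the polynomial $\sum_jc'_jX_1^{j-1}X_2^{K-j-1}$. That theorem requires the polynomial to be dually Lorentzian. In two variables this is equivalent to admissibility of the coefficients, by the description of bivariate Lorentzian polynomials in Brändén and Huh (2020).

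Suppose that $\sum_jc_jM_j$ has two negative eigenvalues. By (8), $\mathcal Q$ is then positive definite on a two-dimensional space of functions $\alpha_u$. Write each of two basis elements as a difference of support functions, and let $L$ be the sum of the four bodies involved and the unit ball. Then $\mathcal Q(L,L)>0$. Choose a nonzero $\alpha$ in this space with $\mathcal Q(\alpha,L)=0$. For small $s>0$, the function $L+s\alpha$ is a support function. Applying (11) to $L$ and $L+s\alpha$ gives $\mathcal Q(\alpha,\alpha)\le0$, a contradiction.

Thus $\sum_jc_jM_j$ has at most one negative eigenvalue, and the claim follows from Lemma 3.1. ∎

### Lemma 3.4

Let $\mathcal S$ be a set of $j$ indices, let $\mathcal B$ be its complement, and put $r_{\mathcal B}=1+\|v_{\mathcal B}\|^2$ and $r=1+\|v\|^2$. On the event that $\hat h$ has support $\mathcal S$, we have $Z=\hat h-\Sigma\nu$. This is a linear change of variables from $(\hat h_{\mathcal S},\nu_{\mathcal B})\in\mathbb R_+^K$, with Jacobian $\det\Sigma_{\mathcal{BB}}=r_{\mathcal B}$. Moreover,
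$$Z^\top GZ=\|\hat h\|^2-(v^\top\hat h)^2/r+\|\nu\|^2+(v^\top\nu)^2 .$$

For $i\in\mathcal B$, the contribution of this event to $(T_jv)_i$ therefore factorizes into an integral over $\nu$ and an integral over $\hat h$. The first is
$$b_i(\mathcal B)=\int_{\mathbb R_+^{\mathcal B}}\nu_i\,e^{-\{\|\nu\|^2+(v^\top\nu)^2\}/2}\,d\nu .$$
To evaluate the second, use the identity $se^{s^2/(2r)}=r^{3/2}(2\pi)^{-1/2}\int_{\mathbb R}t\,e^{ts-rt^2/2}dt$ with $s=v^\top\hat h$, and integrate over each coordinate of $\hat h_{\mathcal S}$. Including the Jacobian, and up to a positive factor depending only on $j$ and $r$, we get
$$a(\mathcal B)=r_{\mathcal B}\int_{\mathbb R}t\,e^{-r_{\mathcal B}t^2/2}\prod_{l\in\mathcal S}\Phi(v_lt)\,dt=\mathbb E\exp\Big\{-\frac{r_{\mathcal B}}2\Big(\max_{l\in\mathcal S}\frac{\xi_l}{v_l}\Big)^2\Big\}.$$
Here the $\xi_l$ are independent standard normal variables, and the last step is an integration by parts. Thus, with a positive constant that does not depend on $i$,
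$$(T_jv)_i=\text{const}\cdot\sum_{\mathcal B\ni i,\ |\mathcal B|=K-j}a(\mathcal B)\,b_i(\mathcal B).$$

Assume without loss of generality that $v_1>v_2$. We compare the sums for $i=1$ and $i=2$ term by term.

If $\mathcal B$ contains both indices, then $b_1(\mathcal B)<b_2(\mathcal B)$. Indeed, on $\{\nu_1>\nu_2\}$, exchanging $\nu_1$ and $\nu_2$ decreases the nonnegative quantity $v^\top\nu$ and so increases the exponential.

The remaining sets come in pairs $\mathcal B_1=\mathcal B'\cup\{1\}$ and $\mathcal B_2=\mathcal B'\cup\{2\}$, where $\mathcal B'$ contains neither index. Since $v_1>v_2$, we have $b_1(\mathcal B_1)<b_2(\mathcal B_2)$ and $r_{\mathcal B_1}>r_{\mathcal B_2}$. The maxima in $a(\mathcal B_1)$ and $a(\mathcal B_2)$ can be coupled as $\max(W,\xi/v_2)$ and $\max(W,\xi/v_1)$. Here $W$ is the maximum over the other indices, with $W=-\infty$ if there are none. For fixed $W$ and $\xi$, the function $s\mapsto|\max(W,s\xi)|$ is nondecreasing on $(0,\infty)$. Hence $a(\mathcal B_1)\le a(\mathcal B_2)$.

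Every term for $i=1$ is thus smaller than its partner for $i=2$, and $(T_jv)_1<(T_jv)_2$. ∎
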